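\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\E{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\cE{\mathcal{E}}
\newcommand\cJ{\mathcal{J}}
\newcommand\bom{\boldsymbol{\omega}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\lo{\underline{t}}
\newcommand\hi{\overline{t}}

\begin{document}

\title{On the Instantaneous Spreading of One Spike in Large Gaussian
Integrate-and-Fire Networks with Conductance Based Synapses.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ Integrate-and-Fire neurons in continuous time, with conductance
based $\alpha$ synapses, a refractory period and no noise. The synaptic weights
are independent Gaussian variables with variance of order $1/N$, the constant
external currents are Gaussian, and the initial potentials have a continuous,
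bounded, positive density below the threshold. One spike is added at a time
$t_0>0$. We prove that, for every small fixed $s>0$ and as $N\to\infty$, the
fraction of neurons whose spike count at time $t_0+s$ is changed has exact order
$s^5$ (from below in probability, from above in mean). The time that one spike
needs to alter a positive fraction of the raster plot thus tends to
\textit{zero} with the network size. The same law holds if, from $t_0$ on,
conductances are updated on a clock whose step $\delta$ tends to zero with
$\delta\geq N^{-1+\beta}$, for some $\beta>0$. If instead
$\delta\leq N^{-1-\beta}$, the clocked network reproduces every spike of a short
time window, with high probability. None of these perturbations changes the
limiting statistics of spike trains on a bounded time interval.
\end{abstract}

Does one spike matter to a large network? If it does, and quickly, then precise
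spike times are a fragile support for a neural code. London et al.\
\cite{London} addressed this question by injecting single spikes in the cortex.
A modeler meets it in another form: a simulation with a time step displaces
every spike a little, and one would like to know when this is harmless
\cite{Hansel}.

Cessac and Vi\'eville \cite{CV} brought the two questions together for
Integrate-and-Fire (IF) networks with conductance based synapses. For a fixed
network with clocked spikes, they showed that errors smaller than the distance
from the asymptotic dynamics to the threshold are damped. For random Gaussian
weights they found numerically that this distance is very small in a wide range
of parameters. They suggested that numerical schemes may then all be sensitive
to spike time errors. They ended with Latham's question on the effect of a
single spike, remarking that trajectories might change while statistics do not.
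Their theorems do not describe what happens once the error exceeds the distance
to the threshold.

For \textit{binary} units there is a striking prediction. Mean-field
calculations by van Vreeswijk and Sompolinsky \cite{VS}, extended by Keup et
al.\ \cite{Keup}, give a distance between two copies of the network which grows
at a rate proportional to its square root. A vanishing error should then become
macroscopic in finite time, as Lorenz proposed for turbulent flows
\cite{Lorenz}. We owe the square root mechanism to these works, which are not
rigorous. For inhibitory IF networks, fast decorrelation after one missing spike
was studied numerically and heuristically by Monteforte and Wolf \cite{MW}. On
the mathematical side, Dou et al.\ \cite{Dou} give upper bounds for
discretization errors in current based IF networks and identify the role of slow
threshold crossings. Their results for recurrent networks assume transversality,
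or bounds on rates and densities.

In this paper we prove that the finite time loss of predictability does occur in
noiseless conductance based networks with frozen Gaussian weights. We follow the
error from one spike up to a positive fraction of the network, we find its growth
exponent, which is $5$, and we show that the critical time step is $1/N$ at the
level of exponents. These results concern a short time window, independent of
$N$, after the perturbation. We also prove that the perturbation leaves the
statistics unchanged. This requires a mean-field limit, for which we use the
large deviation strategy of \cite{BG,MS,CT}. Those works rely on noise, and we
replace their change of measure by an exact formula for the density of the
raster plot. The limit equation is of the self-consistent type used numerically
in \cite{DWL}.

Section \ref{S1} defines the model. Section \ref{S2} states the theorems and the
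estimates on which they rest. Section \ref{S3} derives the growth law, and
section \ref{S4} discusses its scope. The longer proofs are in the appendix.

\section{General framework.}\label{S1}

\subsection{The model.}

A spike train $\omega=(t^1<\dots<t^n)$ acts through
$\alpha^\pm_\omega(t)=\sum_m\alpha^\pm(t-t^m)$, where
$\alpha^\pm(t)=(t/\tau^\pm)e^{-t/\tau^\pm}\one_{t\geq0}$. Below the threshold
$\theta$, neuron $k\in\{1,\dots,N\}$ obeys
\begin{equation}\label{model}
\dot V_k=-\frac{V_k-E_L}{\tau_L}-\sum_\pm g_k^\pm(t)(V_k-E^\pm)+i_k,
\qquad g_k^\pm=\sum_{j=0}^N G^\pm_{kj}\,\alpha^\pm_{\omega_j}.
\end{equation}
When $V_k$ reaches $\theta$ the neuron emits a spike, and $V_k$ is held at
$V_{reset}$ during a time $r$. There are no spikes before time $0$. The
additional cell $j=0$ is silent unless we stimulate it. We assume throughout:
\begin{quote}
\textbf{(H)} $V_{reset}<\theta<E^+$ and $r,\tau_L,\tau^\pm>0$. The weights
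$G^\pm_{kj}$ are Gaussian with mean $\bar G^\pm/N$ and variance
$\sigma_\pm^2/N$, with $\sigma_+>0$. The currents $i_k$ have a common Gaussian
law with positive variance. The distances $y_k=\theta-V_k(0)$ have a common
density $\rho$ on $[0,\infty)$, which is continuous, bounded and positive. All
these variables are independent.
\end{quote}
Once they are drawn the evolution is deterministic. The \textit{data} $\xi_k$ of
neuron $k$ consist of $y_k$ and of the standard Gaussian coordinates of $i_k$
and $(G^\pm_{kj})_j$.

Drop the index $k$, and put $Y=\theta-V$, $y_r=\theta-V_{reset}$,
$e^\pm=E^\pm-\theta$ and $I=i+(E_L-\theta)/\tau_L$. Then
\[
\dot Y=-gY-f,\qquad g=\tau_L^{-1}+g^++g^-,\qquad f=I+e^+g^++e^-g^-.
\]
Thus $f$ is the speed of $V$ at the threshold. We call $x=(I,g^+,g^-)$ the
\textit{input}, and $\|x\|$ its supremum norm. The solution started at time $a$,
ignoring the threshold, is
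\[
Y(t)=e^{-\int_a^tg}\,\big(Y(a)-U(a,t)\big),\qquad
U(a,t)=\int_a^te^{\int_a^ug}f(u)\,du .
\]
The neuron has fired again by time $u$ exactly when
$M(a,u):=\max_{a\leq t\leq u}U(a,t)$ is at least $Y(a)$. We set $M(a,u)=0$ if
$a>u$, and $w(t)=e^{\int_0^tg}$.

\subsection{Two small perturbations.}

We compare this network with a second one, marked by primes, which has the same
data and is perturbed from a time $t_0$ on.
\begin{itemize}
\item[\textbf{(P1)}] \textbf{One spike.} Cell $0$ emits a single spike at time
$t_0$. In this case we put $\delta=0$.
\item[\textbf{(P2)}] \textbf{A clock.} A spike emitted at a time $t\geq t_0$ is
\textit{transmitted} to the conductances at time $\delta\lceil t/\delta\rceil$,
where $\delta=\delta_N\to0$. Resets remain exact. This is the approximation of
the conductance update discussed in \cite[section 2.6]{CV}.
\end{itemize}
Let $D_N(s)$ be the fraction of the neurons $1,\dots,N$ which emit different
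numbers of spikes in the two networks during $[0,t_0+s]$.

\subsection{Test neurons.}

Fix a horizon $T$. Let $\Omega$ be the compact space of trains in $[0,T]$ with
gaps at least $r$. It is a finite disjoint union of simplices, and $d\omega$ is
the sum of their Lebesgue measures, with unit mass at the empty train. Transmitted trains
lie in the similar space of trains in $[0,T+1]$ with gaps at least $r/2$. Let
$\nu$ be a measure of mass at most $2$ on the latter space. A \textit{test neuron}
driven by $\nu$ has $y$ and $I$ as in (H), and conductances
\[
g^\pm(t)=\bar G^\pm\int\alpha^\pm_\omega(t)\,\nu(d\omega)
+\sigma_\pm W^\pm\big(\omega\mapsto\alpha^\pm_\omega(t)\big).
\]
Here $W^\pm$ are independent centered Gaussian processes indexed by $L^2(\nu)$,
whose covariance is the scalar product. The law of its spike train is denoted by
$\Phi(\nu)$. For a raster plot with transmitted trains $\tilde\omega_j$ we take
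$\nu=\frac1N\sum_{j=0}^N\mathrm{Dirac}(\tilde\omega_j)$. The test neuron is then
a neuron with fresh data $\xi$, which listens to the raster plot and does not act
on it.

Uniformly in $\nu$ we have $\E\|g^\pm\|_{H^1}^2\leq C$. For a raster plot we also
have $\E\sup|\dot g^\pm|\leq C$. Indeed $\dot\alpha^\pm$ has bounded variation,
and Doob's inequality applies to the random walks
$u\mapsto\sum_jG^\pm_j\one\{\tilde t^m_j\leq u\}$. By Borell's inequality
\cite{AT}, such Gaussian suprema exceed $R$ with probability at most $Ce^{-cR^2}$.

\textbf{Conventions.} Positive constants $c,C$ may depend on the model, on $T$,
and on the parameters $t_0,\beta$ of theorem \ref{T1}. They do not depend on $N$, which is
always large. Given $R\geq1$, the letter $\Lambda$ stands for a quantity
$e^{CR}$. Time derivatives of conductances are left derivatives. In the proofs
we allow up to $\sqrt N$ neurons to be \textit{forced}: such a neuron emits a
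prescribed train in $[0,t_0)$ and is silent afterwards, in both networks. The
other neurons are \textit{free}. All estimates are uniform in the forced trains.

\section{Theoretical analysis of the perturbations.}\label{S2}

\subsection{The general picture.}

We first describe the mechanism informally.

\textbf{Grazing.} Suppose that membrane potentials differ by about $\eps$ between
the two networks. During a time $h$, a fraction of order $\eps h$ of the neurons
have a local maximum within $\eps$ of the threshold. They fire in one network and
turn back in the other.

\textbf{Square root gain.} These unmatched spikes arrive through weights of
variance $1/N$. After a further time $h$ they have moved every potential by about
$h^2\sqrt{\eps h}$. This exceeds $\eps$ as long as $\eps\ll h^5$. The smaller an
error is, the sooner it doubles, and the doubling times are summable.

\textbf{The scale $1/N$.} The cascade needs a first grazing neuron, hence
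$N\eps\gtrsim1$. Below this scale, errors are only amplified by slow crossings,
and this amplification is weak.

The difficulty is that the weights are frozen. The spikes that differ depend on
the very weights that transmit them.

\subsection{Two theorems.}

\begin{theorem}\label{T1}
Assume (H), and fix $t_0>0$ and $\beta\in(0,\frac12]$. There are $s_0,c,C>0$ such
that the following holds for every fixed $s\in(0,s_0]$.
\begin{enumerate}
\item Under (P1), and under (P2) with $N^{-1+\beta}\leq\delta_N\to0$,
\[
\lim_{N\to\infty}\Pb\big(D_N(s)\geq cs^5\big)=1,\qquad
\limsup_{N\to\infty}\E D_N(s)\leq Cs^5 .
\]
\item Under (P2) with $\delta_N\leq N^{-1-\beta}$, with probability tending to
$1$, we have $D_N(s)=0$ and corresponding spike times in $[0,t_0+s]$ differ by at
most $N^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Assume (H). For every $T$, the equation $\mu=\Phi(\mu)$ has exactly one solution
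$\mu^*$ among probability measures on $\Omega$. Let $\hat\mu_N$ be the empirical
law of the $N$ emitted trains in the unperturbed network, or under (P1), or under
(P2) with any $\delta_N\to0$, where $t_0\geq0$. For every weak neighborhood $O$
of $\mu^*$, the probability that $\hat\mu_N\notin O$ is exponentially small in $N$.
\end{theorem}

Theorem \ref{T1} is proved in section \ref{S3}. Theorem \ref{T2} is not used in
that proof and is proved in appendix \ref{A5}. It shows that the divergence in
theorem \ref{T1} does not come from an instability of the firing rates.

\textbf{Remark.} The proofs also apply to current based synapses, where
$g=\tau_L^{-1}$. One only replaces $e^++Y$ by $e^+$ in (\ref{comp}) below.

\subsection{Counting first spikes.}

On the set of strict record times of $U(0,\cdot)$ we can change variables by
$y=U(0,v)$. So the first spike time of a test neuron has density
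\begin{equation}\label{first}
\E\Big[\rho(U(0,v))\,w(v)f(v)\,\one\{U(0,u)<U(0,v)\ \text{for all } u<v\}\Big].
\end{equation}
For every $\nu$ and $v\in(0,T]$ this lies in $[c,C]$. The upper bound is
$C\,\E e^{C\|x\|}$. For the lower bound, restrict to bounded $g^\pm$ and to $I$ in
a unit interval so high that $f\geq1$.

Let $\vartheta$ be the first time at which a neuron fires in either network. For a
test neuron driven by two raster plots, with the same data in both, $\vartheta$
has density at most $C$ on $[0,T]$. Also $\Pb(\vartheta>T)\geq c$, since $y$ can be
large. A \textit{first spike event} $\cE$ is a property which implies
$\vartheta\leq T$ and is decided by the neuron's data and the spikes transmitted
before $\vartheta$. Let $\#\cE$ be the number of free neurons with this property.
Let $\pi(\cE)$ be its probability for a test neuron driven by the actual raster
plots. Thus $\pi(\cE)$ is a random variable.

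\begin{proposition}\label{Pcount}
For $\lambda>0$, outside an event of probability $2e^{-\lambda}+e^{-cN}$,
\[
cN\pi(\cE)-\lambda\leq\#\cE\leq CN\pi(\cE)+\lambda .
\]
The same holds for each network considered alone.
\end{proposition}

The proof is in appendix \ref{A1}. Call a raster plot \textit{good} if each
interval $J\subset[0,T]$ with $|J|\geq N^{-1/2}$ contains at least $c|J|N$ first
emitted spikes. By (\ref{first}) and proposition \ref{Pcount}, applied to a grid of
intervals, both raster plots are good with probability at least $1-e^{-N^{1/3}}$.

\subsection{The density of the raster plot.}

The variable $y$ gives a density to the first spike time. For later spikes we use
the synapses from cells that fire for the first time during the neuron's
refractory period. These synapses have played no role before.

Put $b=r/4$. For each $l\geq2$ with $(l+2)b\leq T$, let $\chi_l(\omega)\in[0,1]$ be a
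continuous function of $t^1$ which is positive exactly on $(lb,(l+1)b)$, with
$\chi_l(\emptyset)=0$. Call $\nu$ \textit{active} if $\int\chi_l\,d\nu>c_a$ for
all these $l$. We fix $c_a>0$ so small that good raster plots, and all laws
$\Phi(\nu)$, satisfy this with $2c_a$. For active $\nu$, the variables
$z_l=W^+(\chi_l)/\|\chi_l\|_{L^2(\nu)}$ are independent standard Gaussians. The
contribution of $z_l$ to $g^+$ is $z_l\psi_l$, with a deterministic profile
$\psi_l=\sigma_+\int\chi_l\alpha^+_\omega\,d\nu/\|\chi_l\|_{L^2(\nu)}$ such that
\[
0\leq\psi_l\leq C,\qquad\psi_l=0\ \text{on }[0,lb],\qquad
\psi_l\geq c\ \text{on }[(l+2)b,T].
\]
To a spike at $t\in[(l-2)b,(l-1)b)$ we attach the \textit{control} $z_l$. It has no
effect up to time $t+b$, and its profile is at least $c$ from time $t+r$ on.

If $g^+$ is replaced by $g^++\Delta\psi$, the new solution $\tilde Y$ with the same
value at time $a$ satisfies
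\begin{equation}\label{comp}
Y(t)-\tilde Y(t)=\Delta\int_a^te^{-\int_u^t\tilde g}\,\psi(u)\,\big(e^++Y(u)\big)\,du .
\end{equation}

\begin{lemma}\label{Lmono}
Let $\|x\|\leq R$, $|\Delta|\leq R$ and $c\leq\psi\leq C$ on $[a,u]$. If
$|M(a,u)-y_r|\leq\gamma$ both before and after this replacement, then
$|\Delta|\leq\Lambda\gamma$.
\end{lemma}

\begin{proof}
We may assume $\Delta>0$ and $\gamma\leq1/\Lambda$. Start both solutions from $y_r$.
Then $Y,\tilde Y\geq-\Lambda\gamma\geq-e^+/2$ on $[a,u]$. At a maximum point $t$ of
$U(a,\cdot)$ we have $Y(t)\leq\Lambda\gamma$, and $t-a\geq1/\Lambda$ because
$U(a,t)\geq y_r/2$. So (\ref{comp}) gives $2\Lambda\gamma\geq\Delta/\Lambda$.
\end{proof}

A train $\omega=(t^1,\dots,t^n)$ defines windows $[0,t^1]$, $[t^{m-1}+r,t^m]$ for
$2\leq m\leq n$, and $[t^n+r,T]$, the last one possibly empty. In each window, solve
the linear equation from $y$ or $y_r$. The data are \textit{compatible} with
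$\omega$ if $Y\geq0$ in all windows and $Y(t^m)=0$ for all $m$. Let $z_{l_m}$ be the
control attached to $t^{m-1}$, and let $\xi^\circ$ be the Gaussian data orthogonal to
$z_{l_2},\dots,z_{l_n}$. Given $\xi^\circ$, at most one value of
$(y,z_{l_2},\dots,z_{l_n})$ is compatible, since by (\ref{comp}) each window in turn
determines one coordinate.

Define a measure $P_{\nu,\omega}$ on compatible data as follows. Draw $\xi^\circ$,
complete it by these values if they exist, and give the result the weight
\begin{equation}\label{weight}
\rho(y)\,w(t^1)|f(t^1)|\prod_{m=2}^n
\frac{\varphi(z_{l_m})\,|f(t^m)|}{|\partial Y(t^m)/\partial z_{l_m}|}
\ \leq\ Ce^{C\|x\|}\prod_{m=2}^n\varphi(z_{l_m}),
\end{equation}
where $\varphi$ is the standard Gaussian density. The inequality follows from
(\ref{comp}), because a window leading from reset to threshold has length at least
$ce^{-C\|x\|}$. For the empty train, $P_{\nu,\emptyset}$ is the law of the data
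restricted to $\{Y\geq0\text{ on }[0,T]\}$. The right side of (\ref{weight}) is at most
$Ce^{C\|x^\circ\|}$, where $x^\circ$ is the input with the controls set to zero. Hence
the total mass $p_\nu(\omega)$ of $P_{\nu,\omega}$ is at most $C$.

\begin{proposition}\label{Pdens}
If $\nu$ is active, $\Phi(\nu)$ has density $p_\nu$. In either network, let
$\bom=(\omega_k)$ be the trains of the free neurons and $\nu$ the measure of the
whole raster plot. For each measurable $\Psi\geq0$ which vanishes when $\nu$ is not
active,
\begin{equation}\label{product}
\E\,\Psi\big(\bom,(\xi_k)\big)=\int d\bom\int\Psi\ \prod_kP_{\nu,\omega_k}(d\xi_k).
\end{equation}
In particular $\bom$ has density $\prod_kp_\nu(\omega_k)$ on the active set.
\end{proposition}

The proof is in appendix \ref{A2}. A first consequence is that conductances are
seldom rough. Given $\eta>0$, say that a neuron is \textit{$h$-irregular} in a network
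if it fires there by time $T$ and, up to its first spike there, $\dot g^+$ or
$\dot g^-$ varies by more than $\eta$ within a time $h$.

\begin{lemma}\label{Lreg}
For every $K$ there is $\eta$ such that, with probability tending to $1$, the
following holds in both networks for all $h\in[\max(\delta,1/N),\frac12]$. Each
interval of length $2h$ contains at most $CN/\log(1/h)$ transmitted spikes, and a
test neuron is $h$-irregular with probability at most $h^K$.
\end{lemma}

\begin{proof}
By proposition \ref{Pdens}, the probability that $\nu$ is active and that $mN$ free
neurons fire in a given interval of length $h$ is at most $C^Nh^{mN}$. This is less
than $e^{-N}$ for $m=C'/\log(1/h)$ with $C'$ large. A union bound over $O(N)$ dyadic
intervals gives the first claim. On an interval of length $2h$, the increments of
$\dot g^\pm$ consist of a Gaussian random walk with at most $CmN$ steps, and of the
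integral of a Gaussian process with bounded mean and variance. Their supremum has
mean at most $C\sqrt m$, and their variances are at most $Cm$. For large $\eta$,
Borell's inequality bounds the probability of irregularity by
$Ch^{-1}e^{-c\eta^2/m}\leq h^K$.
\end{proof}

\subsection{An order parameter for the discrepancy.}

From here to the end of section \ref{S3} we take $t_0>0$, $T=t_0+1$ and
$s_0<\frac12\min(r,\tau^+,\tau^-,1)$. We shall decrease $s_0$ several times. The
other constants do not depend on it. In $[t_0,t_0+s_0]$ cell $j$ transmits at most
one spike in each network, at times $u_j,u'_j$, taken to be $\infty$ if there is none.
Define
\[
d_j(t)=\big|(t-u_j)_+^2-(t-u'_j)_+^2\big|,\qquad
S(t)=\Big(\frac1N\sum_{j=0}^Nd_j(t)^2\Big)^{1/2}.
\]
We have $\dot d_j=2|(t-u_j)_+-(t-u'_j)_+|\leq2\sqrt{d_j}$. Hence $S$ is nondecreasing,
and $\sqrt S$ is $2$-Lipschitz by Minkowski's inequality in $\ell^4$.

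The quantity $S$ measures the difference between the two potentials of a test neuron.
To see this, put
\[
F(v)=\int_{t_0}^v(f-f'),\qquad
\Gamma(v)=\max_\pm\sup_{t_0\leq u\leq v}\Big|\int_{t_0}^u(g^\pm-g'^\pm)\Big| .
\]

\begin{lemma}\label{LS}
Fix the two raster plots and $v\in[t_0,t_0+s_0]$. If $mN$ cells have a finite $u_j$
or $u'_j$, a test neuron satisfies
\[
\E\Gamma(v)\leq CS(v),\qquad\mathrm{Var}\,F(v)\geq cS(v)^2,\qquad
\E\big(f(v)-f'(v)\big)^2\leq C\sqrt m\,S(v).
\]
If $\|x\|,\|x'\|\leq R$, then $|U(a,u)-U'(a,u)|\leq\Lambda\Gamma(v)$ for
$a\leq u\leq v$, and
\[
|U(0,v)-U'(0,v)-w'(v)F(v)|\leq\Lambda s_0\Gamma(v).
\]
\end{lemma}

\begin{proof}
Since $c\leq\dot\alpha^\pm\leq C$ on $(0,s_0]$, the coefficient of $G_j^\pm$ in
$\int_{t_0}^u(g^\pm-g'^\pm)$ has a fixed sign, and its modulus is nondecreasing and
comparable to $d_j(u)$. This gives the variance bound. It also shows that the variance
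of an increment is at most the increment of the variance. The Sudakov--Fernique
comparison with Brownian motion \cite{AT} then bounds $\E\Gamma$, the means being
bounded by the Cauchy--Schwarz inequality. Next,
$\E(f(v)-f'(v))^2\leq\frac CN\sum_jd_j(v)\leq C\sqrt m\,S(v)$. For the last claims write
$wf-w'f'=w'(f-f')+(w-w')f$, integrate the first term by parts, and use
$|w-w'|\leq\Lambda\Gamma$. The same computation applies from any starting time $a$.
\end{proof}

The next two propositions bound from both sides the rate at which new mismatches are
created. Suppose that a neuron fires for the first time at $v\in[t_0,t_0+s_0]$ in one
network and has not yet fired in the other. In this paragraph primes refer to that
other network. Given constants $A,R_0,c_0$, we call the spike \textit{leading} if
\[
|g'^\pm(v)|,|\dot g'^\pm(v)|\leq R_0,\qquad\dot f'(v)\leq-A,\qquad|f'(v)|\leq2,\qquad
Y'(v)\geq c_0S(v).
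\]
We call it \textit{grazing} if in addition $Y'(v)>f'(v)^2$. Both are first spike events.

\begin{proposition}\label{Plow}
For every $A>0$ there are $R_0,c_0,c>0$ such that the following holds when $s_0$ is
small. Suppose that both raster plots are good and satisfy the conclusion of lemma
\ref{Lreg}. Then, at times $v$ with $S(v)>0$, the leading spikes of a test neuron have
density at least $c$, and its grazing spikes have density at least $cS(v)$.
\end{proposition}

The upper bound must cover all neurons, including those that fired before $t_0$. Let
$\lo_k\leq\hi_k$ be the first emission times of neuron $k$ after $t_0$ in the two
networks, in increasing order.

\begin{proposition}\label{Pup}
Let $t_0\leq v_1\leq v\leq v_2\leq t_0+s_0$, $\eps_*\in(0,\infty]$ and
$B=\{S(v_1)\leq\eps_*\}$. For a free neuron $k$,
\begin{multline*}
\Pb\big(B,\ \lo_k\in[v_1,v],\ \hi_k>v_2\big)\\
\leq C\sup_\omega\E^{k,\omega}\Big[\one_B\,S(v_2)
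\min\Big(1,\ v_2-v_1+\frac{S(v_2)}{v_2-v}\Big)\Big]+\mathrm{err}_N .
\end{multline*}
Here $\E^{k,\omega}$ refers to the networks in which $k$ is also forced, with train
$\omega$. The minimum is $1$ when $v=v_2$, and
$\mathrm{err}_N=C\exp\big(-c\log^2\max(\delta,N^{-1/2})\big)$.
\end{proposition}

The proofs are in appendices \ref{A3} and \ref{A4}.

\section{The growth law.}\label{S3}

We now prove theorem \ref{T1}.

\subsection{From one spike to a positive fraction of the network.}

Put $\gamma=\beta/6$ and $K=7+1/\gamma$. Take $\eta$ from lemma \ref{Lreg}, and apply
proposition \ref{Plow} with $A=1+(|e^+|+|e^-|)\eta$. We work on the event that the
hypotheses of that proposition hold and that $O(\log N)$ applications of proposition
\ref{Pcount}, with $\lambda=\log^2N$, succeed. Its probability tends to $1$.

Consider a neuron with a leading spike at time $v$. Suppose that it is not
$h$-irregular in the other network, with $h\leq s_0$, and that it first fires there at
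a time $v'\leq v+h$. On $[v,v']$ we then have $\dot f'\leq-1$, and $e^{\int g'}\leq2$ if
$s_0$ is small. Therefore
\begin{equation}\label{delay}
Y'(v)=U'(v,v')\leq2\int_0^{v'-v}(f'(v)-u)_+\,du\leq\min\big(f'(v)^2,\ 4(v'-v)\big).
\end{equation}
For a grazing spike this is impossible. For a leading spike it forces
$v'-v\geq c_0S(v)/4$.

Let $\bar\delta=N^{-1/2}$ under (P1) and $\bar\delta=\delta$ under (P2). Put
$h_i=2^i\bar\delta^\gamma$ and $X_i=S(t_0+h_i)/h_i^5$, as long as $h_i\leq s_0$.

\textbf{The seed.} Under (P1), cell $0$ alone gives $S(t_0+h_0)\geq\bar\delta h_0^2$.
Under (P2), by (\ref{first}) and proposition \ref{Pcount}, at least $ch_0N$ neurons of
the unperturbed network fire in $[t_0,t_0+h_0/2]$ at distance at least $\delta/4$ from
the grid. Each has $d_j(t_0+h_0)\geq\delta h_0/8$. In both cases
$X_0\geq\bar\delta=h_0^{1/\gamma}$.

\textbf{One step.} Assume $X_i\geq h_i^{1/\gamma}$ and $h_{i+1}\leq s_0$. There are at
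least $cNh_i^6X_i-\lambda$ grazing spikes in $[t_0+h_i,t_0+\frac32h_i]$. At most
$CNh_i^K+2\lambda$ neurons are $h_i$-irregular in one network or the other. Now
$h_i^K\leq h_i\cdot h_i^6X_i$, and
\[
Nh_i^6X_i\geq N\bar\delta^{1+\beta}\geq N^{\beta^2}\gg\lambda .
\]
So, for small $s_0$, at least $cNh_i^6X_i$ neurons transmit a spike in one network by time
$t_0+\frac74h_i$ and are silent in the other through $t_0+2h_i$. Each has
$d_j(t_0+2h_i)\geq h_i^2/16$. We obtain
\begin{equation}\label{rec}
X_{i+1}\geq c_1\sqrt{X_i}.
\end{equation}
For small $s_0$ this gives $X_{i+1}\geq h_{i+1}^{1/\gamma}$, so the induction continues.

\textbf{Conclusion.} Iterating (\ref{rec}) gives
$X_i\geq c_1^2(\bar\delta/c_1^2)^{h_0/h_i}$. Fix $s$ and take $i$ with
$h_i\in(s/4,s/2]$. Since $h_0\log\bar\delta\to0$, we get $X_i\geq c_1^2/2$. Hence
$S(v)\geq cs^5$ for $v\geq t_0+s/2$. Let $\ell=c's^5$, with $c'$ so small that
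$\ell<c_0S(v)/4$ for these $v$. There are at least $cN\ell$ leading spikes in
$[t_0+s-\ell,t_0+s]$, and at most $CNs^K$ neurons are $s$-irregular. By (\ref{delay}),
the remaining neurons have fired in exactly one network at time $t_0+s$. Thus
$D_N(s)\geq cs^5$. \qed

\subsection{The exponent is sharp.}

Let $t=t_0+s$ and $\ell_k=\min(\hi_k,t)-\min(\lo_k,t)$. For a free neuron,
\begin{equation}\label{dl}
d_k(t)\leq2s(\ell_k+\delta).
\end{equation}
Let $\phi=\sup_n\limsup_N\sup\E S(t)^2$, the inner supremum being over networks with $n$
forced neurons. This is finite, since $S(t)\leq2s^2$. Apply proposition \ref{Pup} with
$v_1=t_0$ and $\eps_*=\infty$. Writing $S=S(t)$, we get
\begin{align*}
\E\ell_k^2&=2\iint_{t_0<v<v_2<t}\Pb(\lo_k\leq v,\ \hi_k>v_2)\,dv\,dv_2\\
&\leq C\sup_\omega\E^{k,\omega}\big[s^3S+sS^2\big(1+\log_+(s/S)\big)\big]+o(1).
\end{align*}
Separate the cases $S\leq s^5$ and $S>s^5$, and use (\ref{dl}). Cell $0$ and the step
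$\delta$ contribute $o(1)$, so
\[
\phi\leq Cs^5\sqrt\phi+Cs^3\log(1/s)\,(\phi+s^{10}).
\]
For small $s_0$ this gives $\phi\leq Cs^{10}$. Finally
$\E D_N(s)=\Pb(\lo_1\leq t<\hi_1)\leq C\sqrt\phi+o(1)$, by proposition \ref{Pup} with
$v=v_2=t$. This completes the proof of item 1. \qed

\subsection{Effects of a fine time discretization.}

Assume (P2) with $\delta\leq N^{-1-\beta}$, so that $\mathrm{err}_N\leq N^{-10}$. Put
$\eps_*=N^{-1-\beta/2}$ and $B_k=\{\lo_k\leq t,\ S(\lo_k)\leq\eps_*\}$. Let $\phi_n(t)$ be
the supremum of $\E\min(S(t),\eps_*)^2$ over networks with $n$ forced neurons.

Let $N^{-2}\leq\ell\leq\sqrt{\eps_*}$. Cut $[t_0,t]$ into intervals $[v_1,v_1+\ell]$. If
$\ell_k>3\ell$, then $\lo_k$ lies in such an interval with $v_1+3\ell\leq t$, and
$\hi_k>v_2:=v_1+2\ell$. Since $\sqrt S$ is Lipschitz, $S(v_1)\leq\eps_*$ implies
$S(v_2)\leq C\min(S(v_2),\eps_*)$. Sum proposition \ref{Pup} over these intervals. As
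$\phi_{n+1}$ is nondecreasing, we find
\begin{equation}\label{tail}
\Pb(B_k,\ \ell_k>3\ell)\leq C\eps_*+C\ell^{-2}\int_{t_0}^t\phi_{n+1}.
\end{equation}

Let $t_*$ be the last time in $[t_0,t]$ with $S\leq\eps_*$. Then
$\min(S(t),\eps_*)=S(t_*)$. Each $d_k(t_*)$ is at most $\sqrt N\eps_*\leq\sqrt{\eps_*}$,
and it vanishes outside $B_k$. By (\ref{dl}),
\[
\min(S(t),\eps_*)^2\leq2\delta^2+\frac2N\sum_k\one_{B_k}\min(\ell_k,\sqrt N\eps_*)^2 .
\]
Integrating (\ref{tail}) against $\ell\,d\ell$ gives
\[
\phi_n(t)\leq C(\delta^2+N^{-4}+N\eps_*^3)+C\log N\int_{t_0}^t\phi_{n+1}.
\]
The first term is at most $C\eps_*^2N^{-\beta/2}$. Iterate $n=\lfloor\sqrt N\rfloor$
times, starting from $\phi_n\leq\eps_*^2$. The result is
\[
\phi_0(t)/\eps_*^2\leq CN^{-\beta/2+Cs_0}+(Cs_0\log N)^n/n!,
\]
which tends to $0$ if $s_0$ is small. So $S(t)\leq\eps_*$ with probability tending to $1$.

By (\ref{tail}), $\Pb(B_k,\ \ell_k>3\sqrt{\eps_*})\leq C\eps_*$. By proposition \ref{Pup}
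with $v=v_2=t$, also $\Pb(B_k,\ t-3\sqrt{\eps_*}\leq\lo_k\leq t<\hi_k)\leq C\eps_*$. Since
$N\eps_*\to0$, with high probability neither event occurs for any $k$. Then all spike
counts agree at time $t$, and all lags are at most $3\sqrt{\eps_*}\leq N^{-1/2}$. This is
item 2. \qed

\section{Discussion}\label{S4}

With a Lyapunov exponent independent of $N$, one spike would need a time of order $\log N$
to affect the whole network. Theorem \ref{T1} shows that Gaussian IF networks behave
differently. The time tends to zero, and the size of the outcome does not depend, up to
constants, on the size of the cause. This holds for every $\sigma_+>0$, so there is no
critical synaptic variance for this effect. There is no conflict with the periodic regimes
of \cite{CV}, which concern fixed $N$ and $\delta$ and infinite time.

For simulations the two theorems give separate answers. Any vanishing step for the
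conductance update yields the right statistics on bounded times. To obtain the right spikes,
even in a short window, the step must be about $1/N$, up to factors $N^{o(1)}$. This is the
mean interval between two spikes of the whole network.

The scope of the results should be kept in mind. The Gaussian ensemble ignores Dale's
principle and allows negative conductances. The lower bound uses neurons that have not yet
fired, so its constant deteriorates as $t_0$ grows. We prove nothing about the stationary
regime, or about complete decorrelation at later times. Item 2 of theorem \ref{T1} is proved
only in a short window. The exponent $5$ reflects the linear onset of the $\alpha$ profile.

\appendix
\section{Appendix.}

\subsection{Proof of proposition \ref{Pcount}.}\label{A1}

For given raster plots, let
$H(u)=\int_0^u\Pb(\vartheta\in dv,\ \cE)/\Pb(\vartheta\geq v)$, computed for a test neuron.
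This function is continuous, it depends only on spikes transmitted before $u$, and
$\pi(\cE)\leq H(T)\leq C\pi(\cE)$.

The networks in which neuron $k$ is muted are independent of $\xi_k$, and they agree with
the actual ones until $\vartheta_k$. So, given the other data, neuron $k$ is a test neuron
until $\vartheta_k$. Hence
\[
\one\{\vartheta_k\leq u,\ \cE\text{ holds for }k\}-H(\min(u,\vartheta_k))
\]
is a martingale in the filtration which contains all the other data from the start and
reveals $\xi_k$ at time $\vartheta_k$. It is adapted to the smaller filtration which reveals
each $\xi_j$ at time $\vartheta_j$, so it is a martingale there too. The same muting argument
shows that two times $\vartheta_j,\vartheta_k\leq T$ are almost surely distinct.

Thus $\#\cE$ is the final value of a simple counting process with a continuous compensator,
whose final value is $\bar H=\sum_kH(\min(T,\vartheta_k))$. The exponential supermartingales
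of such a process \cite{Br} give $\E\exp(\pm\#\cE-(e^{\pm1}-1)\bar H)\leq1$. Therefore
$\bar H/2-\lambda\leq\#\cE\leq2\bar H+\lambda$ outside probability $2e^{-\lambda}$.

Clearly $\bar H\leq CN\pi(\cE)$. Also $\bar H\geq N_0\pi(\cE)$, where $N_0$ counts the free
neurons with $\vartheta_k>T$. Taking $\cE=\{\vartheta\leq T\}$ above, we see that the silent
neurons form a death process with individual rate at most $C$. So $N_0$ dominates a binomial
variable with parameters $\lfloor N/2\rfloor$ and $e^{-CT}$, and $N_0\geq cN$ outside
probability $e^{-cN}$. \qed

\subsection{Proof of proposition \ref{Pdens}.}\label{A2}

This is a Kac--Rice computation; see \cite{AW} for the method. Fix the number of spikes of
each neuron. For a candidate raster plot $\bom$, compute the conductances from $\bom$, and
let $Z(\bom,\xi)=(Y_k(t_k^m))_{k,m}$. This map is $C^1$, because
$u\mapsto\alpha^\pm(\cdot-u)$ is $C^1$ into $L^1$ and continuous in the supremum norm. Under
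(P2) we work separately on the finitely many boxes where the rounded times are constant.

Let $\bom$ be active and all data compatible with it. The derivative of $(Y_k(t_k^m))_m$
with respect to $(y_k,z_{l_2},\dots)$ is triangular, with nonzero diagonal by (\ref{comp}).
So $\{Z=0\}$ is a $C^1$ manifold near this point. Apply the area formula to its projection on
$\xi$, and the coarea formula to its projection on $\bom$ \cite[3.2]{Fe}. If $\varrho$ is the
density of the data and $\mathcal H$ the surface measure, we get
\begin{equation}\label{KR}
\E\sum_{\bom\ \mathrm{compatible}}\Psi=\int d\bom\int_{\xi\ \mathrm{compatible}}
\Psi\,\varrho(\xi)\,
\frac{|\det\partial_{\bom}Z|}{\det(\partial_\xi Z\,\partial_\xi Z^*)^{1/2}}\,d\mathcal H(\xi).
\end{equation}
Order all spikes by time. The derivative of $Y_k(t_k^m)$ with respect to any other spike
time which is not earlier than $t_k^m$ vanishes. So $\partial_{\bom}Z$ is triangular, and
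$|\det\partial_{\bom}Z|=\prod_{k,m}|f_k(t_k^m)|$. For fixed $\bom$, the constraints on neuron
$k$ involve $\xi_k$ only. The inner measure is therefore a product over $k$. Parametrizing
each factor by $\xi_k^\circ$ gives the weight (\ref{weight}). So the right sides of (\ref{KR})
and (\ref{product}) agree.

The true raster plot is compatible. By (\ref{KR}), almost surely, if it is active then it has
no spike with $f=0$ and none at a prescribed time. This holds simultaneously for all rational
horizons. Suppose that another active raster plot is compatible, and let $u$ be the first time
at which the two differ. The potentials agree up to $u$, so the true plot has a spike at $u$
which the other lacks. Compatibility then forces $f(u)=0$ for that neuron, unless
$u\in\{0,T\}$. But the two plots agree before $u$, so the true one is active for rational
horizons just above $u$. This situation therefore has probability zero, and (\ref{product})
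follows.

For a test neuron the argument is the same. One works on each box of trains where the indices
$l_m$ are constant, conditionally on $\xi^\circ$. \qed

\subsection{Proof of proposition \ref{Plow}.}\label{A3}

Fix $b_0>0$ with $3b_0<\min(t_0,r,\tau^+/2,1)$, and let $s_0\leq b_0$. At least $cN$ cells
have their first spike in $(t_0-2b_0,t_0-b_0)$, and they do not fire again up to $t_0+b_0$.
Let $z$ be the normalized sum of the Gaussian coordinates of the weights $G^+_j$ from these
cells. On $[0,t_0+b_0]$ its profile is the same in both networks and is nondecreasing. Its
slope is at least $c$ on $(t_0-b_0,t_0+b_0]$.

The rest of the conductances is independent of $z$. With probability at least $\frac12$ its
derivatives are bounded by a constant in both networks. Require also that $z$ lie in a
sufficiently negative unit interval. We obtain an event $\mathcal G$, depending only on the
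weights and of probability at least some $p_0>0$. On $\mathcal G$, in both networks and for all
$v\in[t_0,t_0+s_0]$ and $u\leq v$,
\begin{equation}\label{shape}
|g^\pm(u)|,|\dot g^\pm(u)|\leq R_0,\qquad\dot f(v)\leq-A,\qquad f(u)\geq f(v)+(v-u).
\end{equation}

Fix $v$ and write $S=S(v)\in(0,1]$. By lemma \ref{LS} there is $c_2>0$ such that the Gaussian
variable $F(v)$ satisfies $\Pb(|F(v)|<c_2S)\leq p_0/4$. Let $\eps\in(0,1)$ be a small constant,
chosen below. We have $m\leq C/\log(1/s_0)$ by lemma \ref{Lreg}. So, by lemma \ref{LS} and
Markov's inequality, the event
\[
\mathcal G,\qquad|F(v)|\geq c_2S,\qquad s_0\Gamma(v)\leq\eps S,\qquad
\big(f(v)-f'(v)\big)^2\leq\eps S
\]
has probability at least $p_0/2$ when $s_0$ is small. It involves neither $I$ nor $y$.

Fix weights in this event. Suppose $F(v)>0$; otherwise exchange the two networks. Take $I$ such
that $0<f(v)\leq1$. The inputs are then bounded on $[0,v]$, and $U(0,\cdot)$ is increasing there
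by (\ref{shape}). Lemma \ref{LS} gives
\[
U(0,v)-U'(0,v)\geq(c-C\eps)S .
\]
Since $f'(v)\geq-\sqrt{\eps S}$, (\ref{shape}) also gives $M'(0,v)\leq U'(0,v)+C\eps S$.

Take $y=U(0,v)$. If $\eps$ is small, the neuron fires first at time $v$, it has not fired in the
other network, and $Y'(v)=(y-U'(0,v))/w'(v)\geq c_0S$, with $c_0$ independent of $\eps$. The
spike is leading. If moreover $f(v)\leq\sqrt{\eps S}$ and $4\eps<c_0$, then
$f'(v)^2\leq4\eps S<Y'(v)$, and the spike is grazing.

Now use the change of variables (\ref{first}), and integrate over $I$ first. The factors $\rho$
and $w$ and the density of $I$ are bounded below in the range considered. The two densities are
thus at least $c\int_0^1f\,df$ and $c\int_0^{\sqrt{\eps S}}f\,df$. \qed

\subsection{Proof of proposition \ref{Pup}.}\label{A4}

\textbf{Removing the feedback.} Let $\omega_k$ be the train of neuron $k$ before $t_0$. Each
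network agrees with its version in which $k$ is forced to emit $\omega_k$, until the next spike
of $k$ \textit{in that network}. So both $\lo_k$ and $\hi_k$ can be computed from $\xi_k$ and
the forced raster plots. On $\{\lo_k\geq v_1\}$ the event $B$ can be read from these plots as well.

At a cost $e^{-N^{1/3}}$, restrict to raster plots that are active for the horizon $t_0$. Apply
(\ref{product}) with this horizon. Then fix $\omega_k=\omega$, and apply (\ref{product}) in the
opposite direction to the network in which $k$ is forced. The probability to be bounded becomes
\[
\int d\omega\ \E^{k,\omega}\big[\one_{\mathrm{active}}\,\one_B\,P_{\nu,\omega}(\mathcal D)\big].
\]
Here $\mathcal D$ is the set of data for which a neuron driven by the forced plots fires next
during $[v_1,v]$ in one network, and after $v_2$ in the other. Since $p_\nu\leq C$, we may
assume that the forced plots are good, at a further cost $Ce^{-N^{1/3}}$. Fix them, and put
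$\eps=S(v_2)$ and $\zeta=v_2-v_1+\eps/(v_2-v)$. If $\eps=0$ then $\mathcal D$ is empty. Otherwise
we must prove
\begin{equation}\label{goal}
P_{\nu,\omega}(\mathcal D)\leq C\eps\min(1,\zeta)+\mathrm{err}_N .
\end{equation}
We treat the case where the unprimed network fires first. The other case is identical.

\textbf{Two constraints.} Let $\|\xi\|_*$ be the sum of $|I|$, of the four suprema of
$|\dot g^\pm|$ and $|\dot g'^\pm|$, of $\Gamma(v_2)/\eps$, and of all the $|z_l|$. By lemma
\ref{LS}, this convex function of the Gaussian coordinates has mean and Lipschitz constant at most
$C$. For an integer $R\geq1$, consider the shell $R-1\leq\|\xi\|_*<R$.

Let $a$ be the start of the current window. Thus $(a,Y(a))$ is $(0,y)$ if $\omega$ is empty, and
$(t^n+r,y_r)$ otherwise. We may assume $a\leq v$. On $\mathcal D$ we have
$M'(a,v_2)<Y(a)\leq M(a,v_2)$. In the shell, this and lemma \ref{LS} give the first of the
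inequalities
\begin{equation}\label{two}
|M(a,v_2)-Y(a)|\leq\Lambda\eps,\qquad|f(v_2)|\leq\Lambda\zeta .
\end{equation}
For the second, let $u\in[v_1,v]$ be the spike time. Then $f(u)\geq0$. Since
$U(a,v_2)-U(a,u)\leq\Lambda\eps$, we have $f\leq\Lambda\eps/(v_2-v)$ somewhere in $[u,v_2]$.
Finally $f$ is $CR$-Lipschitz.

\textbf{Two coordinates.} We claim that, when all other free coordinates are fixed, (\ref{two})
confines two of them to a set of area $\Lambda\eps\zeta$, and one of them alone to a set of length
$\Lambda\eps$. If $\omega$ is empty this is clear, with the coordinates $I$ and $y$.

Otherwise, let $z_l$ be the control attached to $t^n$. Let $z_*$ be the normalized sum of the
coordinates of the $G_j^+$, over the cells whose first emitted spike lies in
$(v_2-b_*,v_2-b_*/2)$. Here $b_*\leq\min(b,\tau^+)$ will be of the form $e^{-CR}$. Assume for now
that $b_*\geq4\max(\delta,N^{-1/2})$. The profile $\psi_*$ of $z_*$ vanishes before $v_2-b_*$ and
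is nondecreasing up to $v_2$. Since the plot is good, $\psi_*(v_2)\geq cb_*^{3/2}$.

The coordinates $z_l$ and $z_*$ are orthogonal to each other and to the controls of $\omega$. They
act only after $t^n$, so they do not change the values of $y,z_{l_2},\dots,z_{l_n}$ imposed by
$\omega$. Take two points of the shell which satisfy (\ref{two}) and differ only by $\Delta$ in
$z_l$ and $\Delta_*$ in $z_*$. The term $\Delta_*\psi_*$ is bounded by $CR$, and it changes $M$ by
at most $\Lambda|\Delta_*|b_*\psi_*(v_2)$. Lemma \ref{Lmono} and the second constraint give
\[
|\Delta|\leq\Lambda\big(\eps+b_*|\Delta_*|\psi_*(v_2)\big),\qquad
|\Delta_*|\psi_*(v_2)\leq\Lambda\zeta+C|\Delta| ,
\]
with $\Lambda$ independent of $b_*$. Choose $b_*$ so that $C\Lambda b_*\leq\frac12$. As
$\eps\leq\zeta$, we get $|\Delta_*|\leq\Lambda\zeta$, with a larger $\Lambda$. When $\Delta_*=0$ we
get $|\Delta|\leq\Lambda\eps$. This proves the claim.

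\textbf{Summing the shells.} Set to zero the controls of $\omega$ and the Gaussian coordinates used
in the claim. For large $R$ there are two possibilities in the shell. Either the remaining data
have $\|\cdot\|_*\geq R/3$, which has probability at most $Ce^{-cR^2}$. Or the removed coordinates
have size at least $cR$, and their Gaussian density is at most $e^{-cR^2}$. By (\ref{weight}) and
the claim, the shell contributes at most $e^{CR-cR^2}\eps\min(1,\zeta)$. For the shells where
$b_*<4\max(\delta,N^{-1/2})$ we use only their total mass $e^{CR-cR^2}$, whose sum is at most
$\mathrm{err}_N$. This proves (\ref{goal}). \qed

\subsection{Proof of theorem \ref{T2}.}\label{A5}

\textbf{Semicontinuity.} On each box of trains where the indices $l_m$ are constant,
$p_\nu(\omega)$ is upper semicontinuous in the pair (active $\nu$, $\omega$). Indeed, along a
convergent sequence the profiles converge uniformly. The residual inputs $x^\circ$ converge in law,
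since their means and covariances converge and the $H^1$ bound gives tightness. Couple them so that
they converge almost surely. If the weights (\ref{weight}) stay away from zero along a subsequence,
then the controls and $y$ stay bounded. Their limit points are compatible, and the weights converge
to the corresponding weight. The bound $Ce^{C\|x^\circ\|}$ gives uniform integrability, and Fatou's
lemma concludes.

\textbf{Concentration and existence.} Let $\mathcal K$ be the compact set of probability measures
on $\Omega$ with $\int\chi_l\,d\mu\geq2c_a$ for all $l$. By proposition \ref{Pcount}, and for $c_a$
small, $\hat\mu_N\in\mathcal K$ outside probability $e^{-cN}$. Let $\mu\in\mathcal K$ with
$\mu\neq\Phi(\mu)$. A small multiple $\Theta$ of a continuous function separating these measures
satisfies $\int\Theta\,d\mu>\log\int e^\Theta p_\mu\,d\omega$.

The measure $\nu$ of the raster plot is within $o(1)$ of $\hat\mu_N$, uniformly. So if $O_1$ is a
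small closed ball around $\mu$ and $O_2$ is the ball of half its radius, proposition \ref{Pdens} gives
\[
\Pb(\hat\mu_N\in O_2)\leq\exp\Big(-N\inf_{\mu'\in O_2}\int\Theta\,d\mu'\Big)
\Big(\int e^\Theta\sup_{\nu\in O_1}p_\nu\ d\omega\Big)^N .
\]
By semicontinuity and dominated convergence, this is exponentially small when the radius is small.
By compactness, $\hat\mu_N$ lies in any given neighborhood of the set of solutions, outside an
exponentially small probability. In particular this set is not empty.

For uniqueness we need one more lemma. Let $n(u)$ be the number of spikes in $[0,u]$.

\begin{lemma}\label{Lmis}
Let $x,x'$ be jointly Gaussian inputs on $[0,t]$, $t\leq T$, where $x$ is the input of a test neuron
with active $\nu$. Give both neurons the same $y$, independent of the inputs. Then
$\Pb(n(u)\neq n'(u))\leq C\eps_0$ for $u\leq t$, where $\eps_0^2=\E\|x-x'\|^2_{L^2[0,t]}$.
\end{lemma}

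\begin{proof}
Write $x=x^\circ+\sum_lz_l\psi_l$, now removing all the controls. Fix $x^\circ$,
$R\geq1+\|x^\circ\|$ and $\eps\leq1$. Let $\mathfrak m$ be the measure $\rho(y)\,dy\,dz$ on
$\{|z|\leq R\}$. Let $\mathcal N_m(u)$ be the set of $(y,z)$ for which some perturbation of $x$, of
$L^2$ norm at most $\eps$, changes the truth of $t^m\leq u$. This set is analytic, hence measurable.
Let $o_m$ be the largest change of $\min(t^m,t)$ under such perturbations, so that
$o_m\leq\int_0^t\one_{\mathcal N_m(u)}\,du$. We show by induction that
$\mathfrak m(\mathcal N_m(u))\leq\Lambda\eps$.

On $\mathcal N_1(u)$ we have $|y-M(0,u)|\leq\Lambda\eps$, which settles $m=1$. Let $m\geq2$. By
induction $\int o_{m-1}\,d\mathfrak m\leq\Lambda\eps$, so we may discard $\{o_{m-1}\geq b\}$. On the
rest of $\mathcal N_m(u)$ the time $t^{m-1}$ is finite, and
\[
|M(t^{m-1}+r,u)-y_r|\leq\Lambda(\eps+o_{m-1}).
\]
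If $t^{m-1}+r>u$, this forces $\eps+o_{m-1}\geq1/\Lambda$, and Markov's inequality applies.
Otherwise let $z_l$ be the control attached to $t^{m-1}$. It acts only after $t^{m-1}+b$, so it
changes neither $t^{m-1}$ nor $o_{m-1}<b$. Lemma \ref{Lmono} confines it to a set of length
$\Lambda(\eps+o_{m-1})$. Integration over the other variables completes the induction. The bound is
trivial for $\eps>1$.

We may realize $z$ so that $(x,x',z)$ is jointly Gaussian. Then
$x'-x=\delta x^\circ+\sum_lz_l\,\delta x_l$, where $(x^\circ,\delta x^\circ)$ is independent of $z$,
the $\delta x_l$ are deterministic with $\|\delta x_l\|_{L^2}\leq\eps_0$, and
$\E\|\delta x^\circ\|_{L^2}^2\leq\eps_0^2$. Summing over the shells $j-1\leq|z|<j$ bounds the
probability by
\[
\E\sum_{j\geq1}e^{-(j-1)^2/2}\,e^{C(j+\|x^\circ\|)}
\big(\|\delta x^\circ\|_{L^2}+Cj\eps_0\big)\leq C\eps_0 .\qedhere
\]
\end{proof}

\textbf{A lower bound on the covariance.} Let $\mu$ be a solution. Its density is bounded, and its
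first spike has density at least $c$. We claim that
\begin{equation}\label{coer}
\int\Big(\sum_{v\in\omega}\psi(v)\Big)^2\mu(d\omega)\geq c\|\psi\|^2_{L^2[0,T]}.
\end{equation}
Indeed, if $t^1\in(u-r,u]$, then $\psi(t^1)$ is the full sum minus the sum over $v>u$. So the norm of
$\psi$ on $(u-r,u]$ is at most $C$ times the square root of the left side of (\ref{coer}), plus $C$
times its norm on $(u,T]$. Backward induction on $u=T,T-r,\dots$ proves the claim.

\textbf{Uniqueness.} Let $\mu,\mu'$ be two solutions. Put $q(u)=\int n(u)\,d\mu$ and
$Q(u,v)=\int n(u)n(v)\,d\mu$, and define $q',Q'$ likewise. Let $\Delta(t)$ be the supremum of
$|q-q'|+|Q-Q'|$ over times up to $t$.

On $L^2[0,t]$, let $\cJ$ be integration from $0$. We have
$\alpha^\pm_\omega=(\dot\alpha^\pm(0+)+\ddot\alpha^\pm*)\,\cJ n$. So the centered conductances are
bounded linear images of independent Gaussian vectors with covariance $\Sigma=\cJ Q\cJ^*$. By
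(\ref{coer}), $\Sigma,\Sigma'\geq c\,\cJ^2\cJ^{*2}$. On Hilbert--Schmidt operators, with norm
$\|\cdot\|_2$, define the self-adjoint map $\mathcal LX=\Sigma^{1/2}X+X\Sigma'^{1/2}$. The cross term
in $\|\mathcal LX\|_2^2$ is nonnegative, so
\[
\|\mathcal LX\|_2^2\geq c\big(\|\cJ^{*2}X\|_2^2+\|X\cJ^2\|_2^2\big)\geq c\|\cJ^*X\cJ\|_2^2 .
\]
For the last step, let $\Xi$ be the kernel of $\cJ^{*2}X\cJ^2$. The step says that
$\|\partial_u\partial_v\Xi\|\leq C(\|\partial_u^2\Xi\|+\|\partial_v^2\Xi\|)$. By scaling take $t=1$,
and note that $\|\Xi\|\leq\|\partial_u^2\Xi\|$. Extend $\Xi$ in each variable by an operator bounded on
both $L^2$ and $H^2$. The inequality then follows by Fourier transform.

In particular $\mathcal L$ is injective and has dense range. Since
$\mathcal L(\Sigma^{1/2}-\Sigma'^{1/2})=\cJ(Q-Q')\cJ^*$, we have
\[
|\langle\Sigma^{1/2}-\Sigma'^{1/2},\mathcal LX\rangle|=|\langle Q-Q',\cJ^*X\cJ\rangle|
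\leq C\|Q-Q'\|_2\,\|\mathcal LX\|_2 .
\]
Hence $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_2\leq C\|Q-Q'\|_2$. Couple the two inputs by applying these
square roots to the same white noises, with the same $I$. Then
\[
\E\|x-x'\|^2_{L^2[0,t]}\leq C\big(\|Q-Q'\|_2^2+\|q-q'\|_{L^2[0,t]}^2\big)
\leq C\int_0^t\Delta(u)^2\,du .
\]
Spike counts are bounded, so lemma \ref{Lmis} gives $\Delta(t)^2\leq C\int_0^t\Delta^2$. By
Gronwall's lemma $\Delta=0$. The two inputs have the same law, and
$\mu=\Phi(\mu)=\Phi(\mu')=\mu'$. \qed

\begin{thebibliography}{99}
\bibitem{AT} R. Adler and J. Taylor, \textit{Random Fields and Geometry}, Springer, 2007.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \textit{Level Sets and Extrema of Random Processes and
Fields}, Wiley, 2009.
\bibitem{BG} G. Ben Arous and A. Guionnet, Large deviations for Langevin spin glass dynamics,
\textit{Probab. Theory Relat. Fields} 102 (1995), 455--509.
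\bibitem{Br} P. Br\'emaud, \textit{Point Processes and Queues: Martingale Dynamics}, Springer, 1981.
\bibitem{CT} T. Cabana and J. Touboul, Large deviations, dynamics and phase transitions in large
stochastic heterogeneous neural networks, arXiv:1302.6951.
\bibitem{CV} B. Cessac and T. Vi\'eville, On dynamics of integrate-and-fire neural networks with
conductance based synapses, \textit{Front. Comput. Neurosci.} 2 (2008), 2; arXiv:0709.4370.
\bibitem{Dou} X. Dou, F. Chen, K. K. Lin and Z.-C. Xiao, Numerical analysis for leaky-integrate-fire
networks under Euler--Maruyama, arXiv:2603.10854.
\bibitem{DWL} B. Dummer, S. Wieland and B. Lindner, Self-consistent determination of the spike-train
power spectrum in a neural network with sparse connectivity, \textit{Front. Comput. Neurosci.} 8
(2014), 104.
\bibitem{Fe} H. Federer, \textit{Geometric Measure Theory}, Springer, 1969.
\bibitem{Hansel} D. Hansel, G. Mato, C. Meunier and L. Neltner, On numerical simulations of
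integrate-and-fire neural networks, \textit{Neural Comput.} 10 (1998), 467--483.
\bibitem{Keup} C. Keup, T. K\"uhn, D. Dahmen and M. Helias, Transient chaotic dimensionality expansion
by recurrent networks, \textit{Phys. Rev. X} 11 (2021), 021064; arXiv:2002.11006.
\bibitem{London} M. London, A. Roth, L. Beeren, M. H\"ausser and P. Latham, Sensitivity to
perturbations in vivo implies high noise and suggests rate coding in cortex, \textit{Nature} 466
(2010), 123--127.
\bibitem{Lorenz} E. Lorenz, The predictability of a flow which possesses many scales of motion,
\textit{Tellus} 21 (1969), 289--307.
\bibitem{MW} M. Monteforte and F. Wolf, Dynamic flux tubes form reservoirs of stability in neuronal
circuits, \textit{Phys. Rev. X} 2 (2012), 041007.
\bibitem{MS} O. Moynot and M. Samuelides, Large deviations and mean-field theory for asymmetric random
recurrent neural networks, \textit{Probab. Theory Relat. Fields} 123 (2002), 41--75.
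\bibitem{VS} C. van Vreeswijk and H. Sompolinsky, Chaotic balanced state in a model of cortical
circuits, \textit{Neural Comput.} 10 (1998), 1321--1371.
\end{thebibliography}

\end{document}
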